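# A dimension-free discrepancy principle for randomly encoded sources in nonlinear PDE-constrained inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random source encoding replaces the many experiments of a PDE-constrained inverse problem by $n$ random superpositions. For coercive elliptic equations and systems, one draw of subgaussian weights is shown to approximate the misfit simultaneously for all bounded measurable coefficients of a given ellipticity. The error is $O(n^{-\alpha})$ relative to an explicit scale of the survey. The constant and the exponent $\alpha>0$ are independent of the numbers of sources, receivers and parameters, of the mesh size, and of the numerical rank of the Hessian. No linearization, smoothness or regularization is assumed. Consequently, at a fixed relative noise level, a fixed number of encoded sources suffices: every coefficient that satisfies Morozov's discrepancy principle for the encoded problem satisfies it for the full problem. The proof rests on a version of Meyers' estimate with values in Schatten classes. Gradients of the misfit and many-load compliance obey the same bound. For resistor networks the rate $n^{-1/2}$ is obtained up to logarithms. Examples show that subsampling has no such guarantee and that polynomial dependence on the noise level is unavoidable.

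*Keywords:* randomized misfit, simultaneous sources, discrepancy principle, impedance tomography, sample average approximation, Schatten classes.

## 1. Introduction

Electrical, optical and seismic imaging infer a spatially varying material coefficient from the response of a medium to many sources. Each source requires its own PDE solve whenever the misfit, its gradient or a Hessian action is evaluated. Larger surveys carry more information, but their cost grows in proportion.

A widely used remedy is to simulate a few random superpositions of the sources and to compare the results with the same superpositions of the data [1, 2, 3]. The weights can be drawn once, after which any deterministic optimizer applies. Good reconstructions are reported with very few superpositions, even when the unknown has a great many degrees of freedom.

Le, Myers, Bui-Thanh and Nguyen [4] proposed an explanation in their randomized misfit approach (RMA). Noisy data need only be fitted to the noise level, and a random projection preserves a norm to fixed accuracy in any dimension. A solution of the randomized problem should therefore satisfy Morozov's discrepancy principle for the full problem, with a sample size that does not grow with the problem.

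Their argument [4, Theorem 2] applies a concentration inequality for a fixed vector to the residual at the randomized minimizer. That residual depends on the random weights, so a uniform estimate is needed. For general forward maps no dimension-free uniform estimate exists, because the optimizer can hide the residual in the kernel of the projection.

We prove that the proposed principle does hold for source encoding in coercive elliptic problems. The reason is that a material coefficient acts pointwise in space. However rough it is, it cannot treat the sampled sources very differently from typical ones.

### 1.1. State of the art and contributions

Trace estimation and Johnson–Lindenstrauss theory control the encoded misfit at a coefficient that is independent of the weights [4, 5, 6]. This justifies testing an iterate with fresh weights. It does not show that minimizing a fixed encoded misfit gives an iterate that passes the test.

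Uniform bounds are known in terms of covering numbers or chaining functionals; see Krahmer, Mendelson and Rauhut [7] and, for trace optimization, Saibaba and Ipsen [8]. The admissible coefficients here form a noncompact subset of $L^\infty$, and the difficulty is to obtain any dimension-free control of their images. For linearized PDE problems, the sketch sizes of Chen, Li, Newton and Wright [9] grow with the number of unknowns. General convergence results for randomized costs and posteriors appear in [10, 11].

Alberti, Sanna and Santacesaria [12], building on [13], recently proved that one random current identifies a conductivity within a finite-dimensional class. Their Lipschitz stability constants are random and are not quantified. Boullé, Halikias and Townsend [14] learn elliptic solution operators from few forcings, using interior data and a norm in which the operator is compact. Our sources and receivers are arbitrary, and the data matrix need have no spectral decay.

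The main result is Theorem 1, a uniform bound for the fully nonlinear encoded misfit, together with the discrepancy principle in Theorem 2. To our knowledge it is the first such bound that involves no dimension or entropy of the parameter set. Theorems 3–5 treat gradients, compliance and networks.

The new step is to arrange the fields in a matrix, with one row for each competing coefficient and one column for each encoded source, and to estimate its Schatten norm at each point in space. Several tools are borrowed. The combination of a Neumann series with interpolation comes from Meyers [15] and Gröger [16]. The boundedness of singular integrals on Schatten-valued functions rests on Bourgain's theorem [17]; see [18]. We also use Maurer's chain rule [19] and a decoupling argument as in [7]. The network result uses a theorem of Schild, Rao and Srivastava [20].

Section 2 sets up the problem and Section 3 contains the analysis. Section 4 gives lower bounds for a heat conduction model. Section 5 states what remains open.

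## 2. The randomized misfit approach for multi-source inverse problems

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let states take values in $\mathbb R^k$. The state space $V$ is one of the following.

- **(V1)** $H^1(\Omega)^k$, or its subspace of functions with mean zero.
- **(V2)** The functions in $H^1(\Omega)^k$ that vanish on a Lipschitz open subset $\omega$. This gives Dirichlet and mixed problems on $\Omega\setminus\overline\omega$.
- **(V3)** The continuous Lagrange finite elements of fixed degree in a space (V1) or (V2), on a shape-regular simplicial mesh that resolves $\Omega$ and $\omega$.

We also allow $\Omega=\mathbb R^d$ with $V=H^1(\mathbb R^d)^k$.

Let $X$ be the disjoint union of $\Omega$ and $\partial\Omega$, with volume and surface measure. Put $\ell=k(d+1)$ and $H=L^2(X;\mathbb R^\ell)$. Define $B:V\to H$ by $Bv=(v,\nabla v)$ on $\Omega$ and $Bv=(v,0)$ on $\partial\Omega$. We use the equivalent $H^1$ norm $\|v\|_V=\|Bv\|_H$.

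A coefficient $a\in L^\infty(X;\mathbb R^{\ell\times\ell})$ defines $A(a):V\to V^*$ by $\langle A(a)w,v\rangle=\langle aBw,Bv\rangle_H$. For $\kappa\ge1$, the admissible set is

$$
\mathcal A=\{a:\ \|a\|_\infty\le\kappa,\quad \langle A(a)v,v\rangle\ge\kappa^{-1}\|v\|_V^2\ \text{ for all }v\in V\}.
$$

For $a\in\mathcal A$ and $f\in V^*$, the Lax–Milgram theorem gives

$$
\|A(a)^{-1}\|\le\kappa,\qquad \kappa^{-3}\|f\|^2\le\langle f,A(a)^{-1}f\rangle\le\kappa\|f\|^2. \tag{1}
$$

This setting contains isotropic and anisotropic conductivity problems, diffuse optical tomography and linear elasticity. Complex equations are treated as real systems.

It also contains the attenuating Helmholtz operator $-\Delta-\varpi^2(1+i\nu)c^{-2}$ on $\mathbb R^d$, with $\nu>0$. After rescaling to $\varpi=1$ and multiplying by $1+2i/\nu$, its form has real part $\int|\nabla w|^2+c^{-2}|w|^2$. Thus $\kappa$ depends on $\nu$ and on the bounds for $c$, but not on the frequency.

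A *survey* consists of linear maps $Q:\mathbb R^s\to V^*$ and $O:V\to\mathbb R^m$, representing $s$ sources and $m$ receivers. The $N=ms$ data form the matrix

$$
D=F(a^\dagger)+\eta,\qquad F(a)=OA(a)^{-1}Q,
$$

where $a^\dagger\in\mathcal A$ and $\eta$ is noise. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for Hilbert–Schmidt norms.

Let $\mathbf r_1,\dots,\mathbf r_n\in\mathbb R^s$ be independent of $D$. Their entries $\zeta$ are independent, with mean zero, variance one and $\mathbb Ee^{t\zeta}\le e^{b^2t^2/2}$ for all $t$. Necessarily $b\ge1$. The Gaussian, Rademacher, sparse and uniform distributions of [4] all qualify. The full and encoded misfits are

$$
\Phi(a)=\|D-F(a)\|_F^2,\qquad \Phi_n(a)=\frac1n\sum_{j=1}^n\|(D-F(a))\mathbf r_j\|^2.
$$

Evaluating $\Phi_n$ takes $n$ PDE solves. Errors will be measured against the *survey scale*

$$
\Theta=\|O\|^2\|Q\|_F^2+\|O\|\,\|Q\|\,\|O\|_F\|Q\|_F,\qquad \Theta_D=\Theta+\|D\|_F^2.
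$$

Call a survey *normalized* if $O=Q^*$ and $F(a_0)=I$ for some $a_0\in\mathcal A$. In that case (1) shows that $\Theta$, $s$ and $\|F(a)\|_F^2$ are comparable for all $a\in\mathcal A$, with constants depending only on $\kappa$. Any survey with $O=Q^*$ and linearly independent sources can be normalized by weighting both sides of the data with $F(a_0)^{-1/2}$, for a symmetric $a_0$.

The bounds (1) alone cannot give a uniform estimate. Suppose that $D=I$ and that $F$ could be any symmetric matrix between $I$ and $2I$. Take $F=I+P$, where $P$ projects onto the orthogonal complement of the $\mathbf r_j$. Then $\Phi_n=0$ while $\Phi\ge s-n$. We must show that no coefficient imitates this matrix.

Throughout, $C_0$ denotes absolute constants. The constants $C$, $q$ and $\alpha$ depend only on $\Omega$, $\omega$, $k$ and $\kappa$, and in case (V3) on the degree and the shape regularity.

## 3. An analysis of the encoded misfit

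### 3.1. Validity of the encoded solution

Since $B$ is an isometry, we can write $Q=B^*\tilde Q$ and $O=\tilde OB$, where $\tilde Q:\mathbb R^s\to H$ and $\tilde O:H\to\mathbb R^m$ have the same nonzero singular values as $Q$ and $O$. Then

$$
F(a)=\tilde O\,T_a\tilde Q,\qquad T_a=BA(a)^{-1}B^*,\qquad \|T_a\|\le\kappa.
$$

Let $S_p$ be the Schatten class, whose norm is the $\ell^p$ norm of the singular values, and let $p'$ be the conjugate exponent. Let $Z=(Z_{ij})$ be a finite matrix with entries in the complexification of $H$. At each $x\in X$, its components are $\ell$ numerical matrices $Z^c(x)$. Set

$$
|||Z|||_p^2=\int_X\sum_{c=1}^{\ell}\|Z^c(x)\|_{S_p}^2\,dx.
$$

**Definition 1.** For a family $\mathcal T$ of operators on $H$, let $[\mathcal T]_p$ be the least constant such that

$$
|||(T_iZ_{ij})_{i,j}|||_p\le[\mathcal T]_p\,|||Z|||_p
$$

for matrices $Z$ of every size and every choice of operators $T_i\in\mathcal T$, one for each row.

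This quantity is subadditive and submultiplicative, and $[\mathcal T]_2=\sup_{T\in\mathcal T}\|T\|$. Duality and complex interpolation of the spaces $L^2(S_p)$ [18, Section 2.2 and Appendix D] give, for $1<p<\infty$ and $0<\theta<1$,

$$
[\mathcal T^*]_{p'}=[\mathcal T]_p,\qquad [\mathcal T]_q\le[\mathcal T]_2^{1-\theta}[\mathcal T]_4^{\theta}\quad\text{if }\ \frac1q=\frac{1-\theta}2+\frac\theta4. \tag{2}
$$

Now multiply row $i$ by a coefficient $a_i$. Component $c$ of the result at $x$ is

$$
\sum_{c'}\operatorname{diag}\big(a_i^{cc'}(x)\big)_i\,Z^{c'}(x).
$$

Left multiplication by a matrix of norm at most $\kappa$ increases a Schatten norm by at most that factor. Hence

$$
[\{a:\|a\|_\infty\le\kappa\}]_p\le\ell\kappa\qquad\text{for every }p. \tag{3}
$$

This is where the pointwise action of the coefficient is used. The nonlocal part of the PDE can be placed in a single fixed operator.

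**Lemma 1.** *There is a projection $\Pi$ of $H$ onto $BV$, not necessarily orthogonal, with $[\{\Pi\}]_p\le C$ for $p=4/3,\,2,\,4$.*

*Proof.* Write $\nabla_1v=(v,\nabla v)$. Call a linear map $\mathcal L$ on a subspace of an $L^2$ space *dominated* if $|\mathcal Lh|\le P|h|$ almost everywhere, for a positive linear operator $P$ that is bounded on $L^2$.

A dominated map, applied entrywise, is bounded for $|||\cdot|||_p$ independently of the matrix size. Indeed, for $\|U\|_{S_{p'}}\le1$,

$$
|\operatorname{tr}(U^\top\mathcal LZ)|=|\mathcal L\operatorname{tr}(U^\top Z)|\le P\Big[\Big(\sum_c\|Z^c\|_{S_p}^2\Big)^{1/2}\Big],
$$

and in each component we take the supremum over a countable dense set of $U$.

We construct $\Pi$ from four maps.

*Extension.* Let $\mathcal E:H^1(\Omega)^k\to H^1(\mathbb R^d)^k$ be the usual extension by a partition of unity and reflection across Lipschitz graphs. The product and chain rules give $\nabla_1\mathcal Ev=\tilde{\mathcal E}\nabla_1v$. Here $\tilde{\mathcal E}$ is a finite sum of compositions with bi-Lipschitz maps, multiplied by bounded matrices. It is therefore defined and dominated on all of $L^2(\Omega)^\ell$.

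*Whole-space solve.* Put $\mathcal G(h_0,h_1)=(1-\Delta)^{-1}(h_0-\operatorname{div}h_1)$, so that $\mathcal G\nabla_1=I$. Up to constant factors, the entries of $\nabla_1\mathcal G$ are the Fourier multipliers

$$
\frac1{1+|\xi|^2},\qquad\frac{\xi_i}{1+|\xi|^2},\qquad\frac{\xi_i\xi_j}{1+|\xi|^2}.
$$

Each of these symbols $\psi$ satisfies Mikhlin's condition $\sup_\xi|\xi|^{|\mu|}|\partial^\mu\psi(\xi)|<\infty$ for every multi-index $\mu$. Such multipliers are bounded on $L^2(\mathbb R^d;Y)$ for every UMD space $Y$, and $S_p$ is UMD for $1<p<\infty$ [17], [18, Sections 5.4 and 5.5].

*Projection onto $V$.* In case (V1), let $P_V$ be the identity or subtraction of the mean. In case (V2), let $P_Vv=v-\mathcal E_\omega(v|_\omega)$ on $\Omega$, where $\mathcal E_\omega$ is the extension operator for $\omega$. In both cases $\nabla_1v\mapsto\nabla_1P_Vv$ is dominated.

In case (V3), also apply the Scott–Zhang projection $I_h$ [21], before subtracting the mean or after subtracting the extension. For nodes in $\overline\omega$, choose the averaging simplices in $\overline\omega$, so that vanishing on $\omega$ is preserved. Local $W^{1,1}$ stability and equivalence of norms on polynomials give, on each element $K$,

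$$
|\nabla_1I_hv|\le\frac C{|K|}\int_{\operatorname{patch}(K)}|\nabla_1v|.
$$

By shape regularity, this map is dominated uniformly in the mesh.

*Trace.* In a boundary chart with inward direction $e$, we have $|v(x)|\le C\int_0^{t_0}|\nabla_1v|(x+te)\,dt$ for almost every boundary point $x$. The right side is a positive operator, bounded from $L^2(\Omega)$ to $L^2(\partial\Omega)$. So $\nabla_1v\mapsto Bv$ is dominated.

Now set

$$
\Pi h=BP_V\big[(\mathcal G\tilde{\mathcal E}(h|_\Omega))|_\Omega\big].
$$

This operator has range in $BV$, fixes $BV$, and satisfies the stated bounds. For $\Omega=\mathbb R^d$, take $\Pi=\nabla_1\mathcal G$. ∎

**Proposition 1 (Meyers estimate in Schatten classes).** *There is $q\in(2,4)$ such that $[\{T_a:a\in\mathcal A\}]_q\le C$.*

*Proof.* Define

$$
K_a=\Pi^*a\Pi+(I-\Pi)^*(I-\Pi).
$$

Since $\Pi h\in BV$, coercivity gives

$$
\langle K_ah,h\rangle\ge\kappa^{-1}\|\Pi h\|^2+\|(I-\Pi)h\|^2\ge\frac{\|h\|^2}{2\kappa}.
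$$

If $h=T_af$, the weak form of the PDE says that $\Pi h=h$ and $\Pi^*ah=\Pi^*f$. Thus $T_a=K_a^{-1}\Pi^*$.

By Lemma 1, (2) and (3), there is a constant $L$ with $1\le L\le C$ that bounds both $[\{K_a\}]_2$ and $[\{K_a\}]_4$. Put $t=1/(2\kappa L^2)$ and $\mathcal N=\{I-tK_a:a\in\mathcal A\}$. Then

$$
[\mathcal N]_2^2\le1-\frac t\kappa+t^2L^2=1-\frac1{4\kappa^2L^2}=:\mu^2<1,\qquad[\mathcal N]_4\le1+tL\le2.
$$

Choose $\theta\in(0,1)$ with $\mu^{1-\theta}2^\theta<1$, and define $q$ by (2). The series $K_a^{-1}=t\sum_{i\ge0}(I-tK_a)^i$ gives

$$
[\{T_a\}]_q\le\frac{t\,[\{\Pi^*\}]_q}{1-\mu^{1-\theta}2^\theta}\le C.\qquad∎
$$

The next lemma converts this estimate into a bound in which the coefficient may be chosen after the sources are drawn. From now on $G$ and $G'$ are independent $s\times n$ standard Gaussian matrices, and $g_j$ is column $j$ of $G$.

**Lemma 2.** *Let $2\le q<\infty$ and $\gamma=\sqrt q\,[\mathcal T]_q\,n^{1/q}$. For all $h_1,\dots,h_n\in H$,*

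$$
\mathbb E\sup_{T\in\mathcal T}\Big|\sum_{j=1}^n\langle T\tilde Qg_j,h_j\rangle\Big|\le\gamma\,\|Q\|_F\Big(\sum_{j=1}^n\|h_j\|^2\Big)^{1/2}. \tag{4}
$$

*Proof.* First fix $f_1,\dots,f_n\in H$. For each $\xi\in\{\pm1\}^n$, choose any $T_\xi\in\mathcal T$ and any sign $\theta_\xi$. Form two matrices with $2^n$ rows and $n$ columns:

$$
Z_{\xi j}=2^{-n/2}\xi_jf_j,\qquad Z'_{\xi j}=2^{-n/2}\theta_\xi h_j.
$$

The matrix $(2^{-n/2}\xi_j)_{\xi,j}$ has orthonormal columns, so the singular values of $Z^c(x)$ are the numbers $|f_j^c(x)|$. Each $Z'^c(x)$ has rank at most one, so $|||Z'|||_{q'}^2=\sum_j\|h_j\|^2$. By Hölder's inequality and Definition 1,

$$
2^{-n}\sum_\xi\theta_\xi\sum_j\xi_j\langle T_\xi f_j,h_j\rangle=\sum_{\xi,j}\langle T_\xi Z_{\xi j},Z'_{\xi j}\rangle\le[\mathcal T]_q\,|||Z|||_q\,|||Z'|||_{q'}.
$$

Optimizing over all $T_\xi$ and $\theta_\xi$ gives

$$
\mathbb E_\xi\sup_T\Big|\sum_j\xi_j\langle Tf_j,h_j\rangle\Big|\le[\mathcal T]_q\Big(\int_X\sum_c\Big(\sum_j|f_j^c|^q\Big)^{2/q}\Big)^{1/2}\Big(\sum_j\|h_j\|^2\Big)^{1/2}.
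$$

Now take $f_j=\tilde Qg_j$. The signs $\xi_j$ do not change the joint law of these functions. Each $f_j^c(x)$ is a centered Gaussian with variance $\varrho^c(x)^2$, where $\int_X\sum_c(\varrho^c)^2=\|Q\|_F^2$. By Jensen's inequality,

$$
\mathbb E\Big(\sum_j|f_j^c(x)|^q\Big)^{2/q}\le q\,n^{2/q}\varrho^c(x)^2.
$$

Taking expectations in the previous display proves (4). ∎

Cauchy–Schwarz alone gives (4) with $\gamma$ of order $n^{1/2}$. The gain from $n^{1/2}$ to $n^{1/q}$ is what produces convergence.

We next reduce quadratic forms in subgaussian weights to Gaussian bilinear forms. The argument is standard; compare [7].

**Lemma 3.** *Let $\mathcal M$ be a bounded set of $s\times s$ matrices. Put*

$$
\Xi=\sup_{M\in\mathcal M}|\langle MG,G'\rangle_F|,\qquad\Lambda(G)=\sup_{M\in\mathcal M}\max\{\|MG\|_F,\|M^\top G\|_F\},\qquad\rho=\sup_{M\in\mathcal M}\|M\|.
$$

*For $\beta\ge1$, with probability at least $1-e^{-\beta}$,*

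$$
\sup_{M\in\mathcal M}\Big|\sum_j(\mathbf r_j^\top M\mathbf r_j-\operatorname{tr}M)\Big|\le C_0b^2\big(\mathbb E\Xi+\sqrt\beta\,\mathbb E\Lambda+\beta\rho\big).
$$

*Proof.* Stack the $\mathbf r_j$ into one vector $\zeta$, and stack $G,G'$ into vectors $g,g'$. For a random matrix $W$, let $\|W\|_*$ be the $L^\beta$ norm of $\sup_M|\langle I_n\otimes M,W\rangle_F|$. We claim that

$$
\|\zeta\zeta^\top-I\|_*\le C_0b^2\|g'g^\top\|_*=C_0b^2\|\Xi\|_{L^\beta}. \tag{5}
$$

We use the comparison principle [22, Lemma 4.6]. It states that if two sequences of independent symmetric variables satisfy $\mathbb P(|x_i|>t)\le K\,\mathbb P(|y_i|>t)$ for all $t$, with $K\ge1$, then $\|\sum x_iv_i\|_{L^\beta}\le K\|\sum y_iv_i\|_{L^\beta}$ for vectors $v_i$ in any normed space.

For the off-diagonal part of $\zeta\zeta^\top$, decoupling [23, Theorem 8.11] replaces one factor by an independent copy at the cost of a factor $4$. Symmetrization and comparison, applied to each factor in turn, then bound it by $C_0b^2$ times the off-diagonal part of $g'g^\top$.

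For the diagonal part, symmetrize and use $\mathbb P(\zeta_i^2>t)\le C_0\mathbb P(4b^2|g_ig_i'|>t)$. This bounds it by $C_0b^2$ times the diagonal part of $g'g^\top$.

The diagonal part of $g'g^\top$ is the average of $\Delta g'g^\top\Delta$ over all diagonal sign matrices $\Delta$, and each of these has the law of $g'g^\top$. So both parts have $\|\cdot\|_*$ at most $2\|g'g^\top\|_*$. This proves (5).

Given $G'$, the function $\Xi$ is $\Lambda(G')$-Lipschitz in $G$. Its expectation over $G$ is $\mathbb E\Lambda$-Lipschitz in $G'$, and $\Lambda$ is $\rho$-Lipschitz. Gaussian concentration for these three functions gives

$$
\|\Xi\|_{L^\beta}\le\mathbb E\Xi+C_0\sqrt\beta\,\mathbb E\Lambda+C_0\beta\rho.
$$

Markov's inequality for the $\beta$th moment completes the proof. ∎

The receivers are arbitrary, so $\tilde O^*\tilde O$ need not obey a useful Schatten estimate. We handle them with Maurer's chain rule [19, Theorem 2], in the following special case. Let $\mathcal Y$ be a bounded subset of a Euclidean space with $0\in\mathcal Y$, and let $\mathcal F$ be a bounded family of linear maps into another Euclidean space. With standard Gaussian vectors $g$ of the appropriate dimensions,

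$$
\mathbb E\sup_{\phi\in\mathcal F,\,y\in\mathcal Y}\langle g,\phi y\rangle\le C_0\sup_\phi\|\phi\|\ \mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle+C_0\operatorname{diam}(\mathcal Y)\sup_{\|y\|=1}\mathbb E\sup_\phi\langle g,\phi y\rangle. \tag{6}
$$

The theorem is stated in [19] for finite sets, and it extends to bounded sets by approximation.

**Proposition 2.** *Let $\mathcal T$ satisfy (4) with some $\gamma\ge1$, and suppose that $\|T\|\le\lambda$ on $\mathcal T$, with $\lambda\ge1$. Put $R_T=D-\tilde OT\tilde Q$, and let $1\le\beta\le n$. With probability at least $1-e^{-\beta}$,*

$$
\sup_{T\in\mathcal T}\Big|\frac1n\sum_j\|R_T\mathbf r_j\|^2-\|R_T\|_F^2\Big|\le C_0b^2\,\frac{\lambda\gamma+\lambda^2\sqrt\beta}{\sqrt n}\,\Theta_D.
$$

*Proof.* Write $F_T=\tilde OT\tilde Q$. For a fixed $Y\in\mathbb R^{m\times n}$, apply (4) with the columns of $\tilde O^*Y$ as the $h_j$:

$$
\mathbb E\sup_T|\langle F_TG,Y\rangle_F|\le\gamma\|Q\|_F\|\tilde O^*Y\|_F. \tag{7}
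$$

Condition on $G'$. Apply (6) to the set $\mathcal Y=\{0\}\cup\{F_TG':T\in\mathcal T\}$ and the maps $Y\mapsto\pm F_T^\top Y$. The four factors in (6) are bounded as follows.

- The maps have norm at most $\lambda\|O\|\|Q\|$.
- The Gaussian supremum over $\mathcal Y$, averaged over $G'$, is at most $\gamma\sqrt n\,\|Q\|_F\|O\|_F$. This follows from Fubini's theorem and (7), with $Y$ an independent Gaussian matrix.
- The diameter is at most $2\lambda\|O\|\|\tilde QG'\|_F$, whose mean is at most $2\lambda\sqrt n\,\|O\|\|Q\|_F$.
- The last factor is at most $\gamma\|O\|\|Q\|_F$, by (7).

The first and fourth bounds are deterministic, so

$$
\mathbb E\sup_T|\langle F_TG,F_TG'\rangle_F|\le C_0\lambda\gamma\sqrt n\,\Theta.
$$

Taking $Y=DG'$ in (7) gives

$$
\mathbb E\sup_T|\langle F_TG,DG'\rangle_F|\le\gamma\sqrt n\,\|O\|\|Q\|_F\|D\|_F\le\gamma\sqrt n\,\Theta_D.
$$

The same holds with $G$ and $G'$ exchanged. Also $\mathbb E|\langle DG,DG'\rangle_F|\le\sqrt n\,\|D^\top D\|_F\le\sqrt n\,\Theta_D$.

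For $\mathcal M=\{R_T^\top R_T\}$ we conclude that $\mathbb E\Xi\le C_0\lambda\gamma\sqrt n\,\Theta_D$. Moreover,

$$
\sup_T\|R_T\|\le2\lambda\sqrt{\Theta_D},\qquad\mathbb E\sup_T\|R_TG\|_F\le\mathbb E\big(\|DG\|_F+\lambda\|O\|\|\tilde QG\|_F\big)\le2\lambda\sqrt{n\Theta_D}.
$$

Hence $\rho\le4\lambda^2\Theta_D$ and $\mathbb E\Lambda\le4\lambda^2\sqrt n\,\Theta_D$. Apply Lemma 3, divide by $n$, and use $\beta\le n$. ∎

We can now prove the main result.

**Theorem 1 (Uniform accuracy of the encoded misfit).** *There are $\alpha\in(0,1/2)$ and $C$ such that the following holds for every survey, every data matrix $D$ and all $1\le\beta\le n$. With probability at least $1-e^{-\beta}$,*

$$
\sup_{a\in\mathcal A}|\Phi_n(a)-\Phi(a)|\le Cb^2\Big(\frac\beta n\Big)^{\alpha}\big(\Theta+\|D\|_F^2\big).
$$

*The constants do not depend on $s$, $m$, $Q$, $O$, $D$ or the mesh size.*

*Proof.* Take $q$ from Proposition 1 and put $\alpha=1/2-1/q$. By Lemma 2, the family $\{T_a\}$ satisfies (4) with $\gamma=Cn^{1/2-\alpha}$. Apply Proposition 2 with $\lambda=\kappa$. Both $n^{-\alpha}$ and $(\beta/n)^{1/2}$ are at most $(\beta/n)^\alpha$. ∎

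Let $\sigma>0$ be the noise level per datum. We assume only that $\|\eta\|_F^2\le2\sigma^2N$. For independent Gaussian errors of variance $\sigma^2$, this fails with probability at most $e^{-N/8}$. Define the *relative noise level* $\delta$ by

$$
\delta^2=\min\{1,\ \sigma^2N/\Theta\}.
$$

For a normalized survey whose noise is below the signal level, $\delta$ is comparable to the usual noise-to-signal ratio $\sigma\sqrt N/\|F(a^\dagger)\|_F$. As in [4], a coefficient satisfies the discrepancy principle with parameter $\tau$ if its misfit equals $\tau\sigma^2N$.

**Theorem 2 (Dimension-free discrepancy principle).** *Let $0<\varepsilon\le1$, $\beta\ge1$ and*

$$
n\ge C\beta\Big(\frac{b^2}{\varepsilon\delta^2}\Big)^{1/\alpha}. \tag{8}
$$

*With probability at least $1-e^{-\beta}$, both of the following hold.*

*(i) Every $a\in\mathcal A$ with $\Phi_n(a)=\tau'\sigma^2N$ has $\Phi(a)=\tau\sigma^2N$ with $|\tau-\tau'|\le\varepsilon$. The coefficient may depend on the weights in any way.*

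*(ii) For any parametrization $u\mapsto a(u)\in\mathcal A$ and any penalty $\mathcal R$ with values in $[0,\infty)$, put*

$$
J(u)=\frac{\Phi(a(u))}{2\sigma^2}+\mathcal R(u),\qquad J_n(u)=\frac{\Phi_n(a(u))}{2\sigma^2}+\mathcal R(u).
$$

*Then $|\inf J_n-\inf J|\le\varepsilon N/2$, and every minimizer $u_n^\star$ of $J_n$ satisfies $J(u_n^\star)\le\inf J+\varepsilon N$.*

*Proof.* We have $\|D\|_F^2\le2\kappa^2\Theta+4\sigma^2N$, so $\Theta_D\le C\sigma^2N/\delta^2$. Theorem 1 and (8) give $\sup_a|\Phi_n-\Phi|\le\varepsilon\sigma^2N$, which is (i). It also gives $\sup_u|J_n-J|\le\varepsilon N/2$, which implies (ii). ∎

In (i) we also have

$$
\|F(a)-F(a^\dagger)\|_F\le\big(\sqrt{\tau'+\varepsilon}+\sqrt2\big)\sigma\sqrt N.
$$

Any conditional stability estimate for the full survey therefore applies to the encoded solution, provided that solution lies in the relevant class.

### 3.2. Further theoretical results

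Newton-type methods find stationary points rather than global minimizers. The next result shows that a stationary point of the encoded cost is approximately stationary for the full cost.

**Theorem 3 (Gradients).** *For $1\le\beta\le n$, with probability at least $1-e^{-\beta}$,*

$$
\sup_{a\in\mathcal A}\ \sup_{\|h\|_\infty\le1}|\Phi_n'(a)h-\Phi'(a)h|\le Cb^2(\beta/n)^\alpha\,\Theta_D.
$$

*Proof.* The derivative of $T_a$ in the direction $h$ is $-T_ahT_a$. With $T^\pm=T_a\pm T_ahT_a$, polarization gives

$$
2\Phi'(a)h=\|R_{T^-}\|_F^2-\|R_{T^+}\|_F^2.
$$

The corresponding identity holds for $\Phi_n$. By Proposition 1 and (3), the family of all $T^\pm$ has $[\,\cdot\,]_q\le C$ and operator norms at most $\kappa+\kappa^2$. Apply Lemma 2 and Proposition 2 to this family. ∎

For energies, the error is purely relative and the survey scale disappears.

**Theorem 4 (A Johnson–Lindenstrauss bound for all materials at once).** *Let $0<\varepsilon\le1$, $\beta\ge1$ and $n\ge C\beta(b^2/\varepsilon)^{1/\alpha}$. For every $Q\ne0$, with probability at least $1-e^{-\beta}$,*

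$$
1-\varepsilon\le\frac{n^{-1}\sum_j\langle Q\mathbf r_j,A(a)^{-1}Q\mathbf r_j\rangle}{\operatorname{tr}\big(Q^*A(a)^{-1}Q\big)}\le1+\varepsilon\qquad\text{for all }a\in\mathcal A.
$$

*Proof.* Apply Lemma 3 to $\mathcal M=\{\tilde Q^*T_a\tilde Q\}$. Taking the columns of $\tilde QG'$ as the $h_j$ in (4) gives $\mathbb E\Xi\le Cn^{1-\alpha}\|Q\|_F^2$. Also $\mathbb E\Lambda\le\kappa\sqrt n\,\|Q\|_F^2$ and $\rho\le\kappa\|Q\|_F^2$. The numerator and denominator therefore differ by at most $Cb^2(\beta/n)^\alpha\|Q\|_F^2$. By (1), the denominator is at least $\kappa^{-3}\|Q\|_F^2$. ∎

Theorem 4 applies to stochastic sampling in topology optimization with many loads [24]. At bounded stiffness contrast, a design that is optimal for the $n$ random loads is optimal for the full load set within a factor $(1+\varepsilon)/(1-\varepsilon)$. This holds for any number of loads and design variables.

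The exponent $\alpha$ cannot exceed $1/2$, as a single source with Gaussian weights shows. The next two results approach that rate.

**Remark 1 (Small contrast).** On $\mathbb R^d$ the projection $\Pi$ is orthogonal, so $I-K_a=\Pi(I-a)\Pi$. The proof of Lemma 1 works for every $1<p<\infty$. For any fixed $2<q<\infty$, the series for $K_a^{-1}$ therefore converges in $[\,\cdot\,]_q$ when $\|a-I\|_\infty$ is small enough. Thus every $\alpha<1/2$ is attained on an $L^\infty$ ball about $I$ whose radius depends only on $\alpha$, $d$ and $k$.

Standard two-point finite volume discretizations of conductivity problems are resistor networks. Consider a connected graph with $n_e$ edges and positive reference conductances $c_e$. Let $V$ consist of the vertex functions with mean zero, let $H=\mathbb R^{n_e}$, and let $B$ be the incidence matrix with row $e$ multiplied by $c_e^{1/2}$. A coefficient is a diagonal matrix $a$, and the actual conductances are $a_ec_e$. All other definitions are unchanged.

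**Theorem 5 (Networks).** *For every network, every survey and all $1\le\beta\le n$, with probability at least $1-e^{-\beta}$,*

$$
\sup_{a_e\ge1/\kappa}|\Phi_n(a)-\Phi(a)|\le C_0b^2\kappa^2\sqrt{\frac{\log^5(2n_e)+\beta}{n}}\ \Theta_D.
$$

*Proof.* The orthogonal projection $a^{1/2}T_aa^{1/2}$ is the transfer impedance matrix of the weighted graph. Schild, Rao and Srivastava [20, Theorem 1.5] prove that, for arbitrary weights, its entrywise absolute value has spectral norm at most $C_0\log^2(2n_e)$. Hence $\|T_a\|\le\kappa$, and the matrix with entries $|T_a(e,e')|$ has norm at most $C_0\kappa\log^2(2n_e)$.

Let $f_j=\tilde Qg_j$, let $\varrho(e)$ be the standard deviation of $f_j(e)$, and put $\bar h(e)^2=\sum_jh_j(e)^2$. Then

$$
\sum_j\langle T_af_j,h_j\rangle=\sum_{e,e'}T_a(e,e')\,\bar h(e)\varrho(e')\,z_{ee'},
$$

where the $z_{ee'}$ are standard Gaussian variables that do not depend on $a$. Regardless of their correlations, $\mathbb E\max|z_{ee'}|\le\sqrt{2\log(2n_e^2)}$. So (4) holds with $\gamma=C_0\kappa\log^{5/2}(2n_e)$, and Proposition 2 applies. ∎

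The sharper localization bound of Gurel-Gurevich, Nachmias and Sachdeva [25] can be substituted to lower the power of the logarithm.

### 3.3. Data-scalability and cost estimate

In the accounting of [4], an inexact Newton–CG method uses $O(r\,k_{\rm Newton}\,s)$ PDE solves, where $r$ is the numerical rank of the preconditioned Hessian. Encoding replaces the factor $s$ by $n$ in every function evaluation, gradient and Hessian action.

Theorem 2 shows that $n$ can be fixed before the inversion starts. At a given relative noise level, it need not increase when sources and receivers are added or the mesh is refined. The same weights are valid at every iterate and for every regularization parameter. The theorem does not bound the number of iterations.

Since $\mathcal A$ is closed under transposition, Theorem 1 also applies to random combinations of receivers, with $O$ and $Q^*$ exchanged in $\Theta$. For $s=1$ this is the projection used in [4].

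## 4. A model problem and lower bounds

Consider the heat conduction model of [4],

$$
\langle A(a)w,v\rangle=\int_\Omega e^u\nabla w\cdot\nabla v+\mathrm{Bi}\int_{\partial\Omega\setminus\Gamma_R}wv,\qquad V=H^1(\Omega),
$$

where $\mathrm{Bi}>0$ and the Robin boundary has positive measure. Conductivities with $2/3\le e^u\le2$ are admissible for a fixed $\kappa$.

This model has exactly solvable surveys. Choose any number of disjoint balls in $\Omega$. In ball $i$ choose a smooth, compactly supported $\phi_i$ with $\int|\nabla\phi_i|^2=1$, and define $\psi_i(v)=\int\nabla\phi_i\cdot\nabla v$. Let the conductivity be $1/x_i$ on ball $i$, with $x_i\in[1/2,3/2]$, and $1$ elsewhere. Then $A(a)^{-1}\psi_i=x_i\phi_i$.

For a matrix $U$ with $U^\top U=I_s$, put $Qz=\sum_i(Uz)_i\psi_i$ and $O=Q^*$. This is a normalized survey, with

$$
F(x)=U^\top\operatorname{diag}(x)\,U.
$$

For $U=I$, the misfit has Hessian $2I_s$ in the variables $x$. Theorem 1 therefore covers problems of arbitrarily large numerical rank with no spectral decay.

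**Proposition 3.** *Let the true coefficient be $x=\mathbf 1$.*

*(i) Subsampling fails. For every $s$ there is a normalized survey with the following property. For any $n$ of the $s$ sources, some admissible $x$ reproduces their responses exactly, while $\|F(x)-F(\mathbf 1)\|_F^2=(s-n)/4$.*

*(ii) Every encoding has an error floor. For every $n$ there is a normalized survey with the following property. For any $\mathbf r_1,\dots,\mathbf r_n$, some admissible $x$ reproduces all encoded responses exactly, while $\|F(x)-F(\mathbf 1)\|_F^2\ge s/(32n)$.*

*(iii) For general surveys, $\Theta$ cannot be replaced in Theorem 1 by $\sup_a\|F(a)\|_F^2$.*

*Proof.* (i) Take $U=I$. Put $x_i=1$ for the selected sources and $x_i=3/2$ for the others.

(ii) Let $s=4n+1$, and let the rows of $U$ be $(e_i\pm e_j)/\sqrt{2(s-1)}$ for $i<j$. Then $U^\top U=I$. Give the two balls associated with $(i,j)$ the values $1\pm E_{ij}/2$, where $|E_{ij}|\le1$. Then

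$$
F(x)=I+\frac{E}{8n},
$$

where $E$ is symmetric with zero diagonal. There are $2ns$ free entries, and the equations $E\mathbf r_1=\dots=E\mathbf r_n=0$ impose at most $ns$ linear constraints. A vertex of the resulting nonempty polytope has at least $ns$ free entries equal to $\pm1$. At such a vertex,

$$
\|F(x)-I\|_F^2\ge\frac{2ns}{64n^2}=\frac s{32n}.
$$

(iii) Take $s=2n$ sources $\psi_i$ and the single receiver $s^{-1/2}\sum_i\psi_i$. Then $\|O\|,\|Q\|\le1$, so $\sup_a\|F(a)\|_F\le\kappa$, and $F(x)=x^\top/\sqrt s$. By the same vertex argument, there is $y\in[-1,1]^s$ orthogonal to all the $\mathbf r_j$ with at least $n$ entries $\pm1$. For $x=\mathbf 1+y/2$ and $D=F(\mathbf 1)$, we get $\Phi_n=0$ and $\Phi\ge1/8$, however large $n$ is. ∎

In (ii), the false and true coefficients have the same encoded misfit even after noise is added. If $n\delta^2$ is small, the full misfit of the false coefficient is at least a constant times $\sigma^2N/(n\delta^2)$. Hence no encoding, random or designed, can give Theorem 2(i) for all surveys with $o(\delta^{-2})$ sources.

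## 5. Conclusions and future work

For coercive elliptic inverse problems, the number of encoded sources needed for a valid solution is bounded in terms of the noise level, the ellipticity and the domain. It does not depend on the size of the survey or on the complexity of the coefficient. This establishes, for source encoding, the explanation proposed in [4]. The argument uses both the tolerance supplied by noise and the pointwise action of the coefficient.

The exponent in Theorem 1 is small at high contrast, and the constants have not been optimized. The theorem explains why $n$ need not grow with the problem, but it does not predict the small values used in practice. The Monte Carlo rate is approached at small contrast on $\mathbb R^d$, and it holds up to logarithms on networks. We have not proved it in the continuum at arbitrary contrast. Undamped wave propagation, where coercivity fails, also remains open.
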